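# On the Cost of Matrix-Preserving Reductions from Stochastic Satisfiability to Quantified Boolean Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic satisfiability (SSAT) and quantified Boolean formulas (QBF) are both PSPACE-complete. We ask how many variables it takes to replace randomized quantifiers by existential and universal ones, if the reduction must keep the matrix and may only add a constraint that does not depend on it. When the prefix consists of $n$ fair coins, classical formulas for majority show that $O(n)$ variables suffice. We prove that this fails once $n$ decisions alternate with $n$ fair coins: $\Omega(n\log n/\log\log n)$ variables are necessary. We also give a polynomial-time reduction with $O(n\log n)$ variables, where the added constraint is a circuit. The lower bound shows that comparing a read-once $(\max,+)$ formula on bits with a threshold can require monotone Boolean formulas of superpolynomial size.

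## 1 INTRODUCTION

Stochastic satisfiability [6] describes sequential decisions under uncertainty by a quantifier prefix, which orders decisions and chance events, and a Boolean matrix, which defines success. Salmon and Poupart [10] relate it to partially observable Markov decision processes (POMDPs) through explicit reductions. They also consider QBF as a target, but set it aside because probabilities would have to be handled by binary arithmetic [10, Section 4.2]. In SSAT, the randomized quantifiers do that arithmetic.

This raises a quantitative question. *How many ordinary quantifiers does it take to do the work of a stochastic prefix?* To measure the prefix alone, we consider reductions that leave the matrix untouched and work for every matrix.

A direct solution has a prover state the values of both branches at each variable, and a challenger pick a branch. Values have $n$ bits, so this takes $O(n^2)$ variables. For a prefix of fair coins only, $O(n)$ variables suffice, because threshold functions have monotone formulas of logarithmic depth [1, 11]. One might expect the same for a general prefix, since a single maximization is easy to encode.

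We show that this expectation is false and determine the cost up to a factor $O(\log\log n)$. For $n$ decisions alternating with $n$ fair coins, our contributions are:

1. a constructive matrix-preserving reduction with $O(n\log n)$ variables and a side constraint of polynomial circuit size;
2. an unconditional lower bound of $\Omega(n\log n/\log\log n)$ variables for every matrix-preserving reduction, already at probability threshold $1/2$.

## 2 BACKGROUND

Logarithms are binary unless written $\ln$.

### 2.1 Stochastic Satisfiability (SSAT)

We consider formulas

$$\exists x_1\,\text{Я}x_2\cdots\exists x_{2n-1}\,\text{Я}x_{2n}\;F(x),\tag{1}$$

where each randomized variable is a fair coin. Any prefix of at most $n$ decisions and fair coins takes this form after inserting unused variables.

In the binary tree of assignments, give a leaf $x$ the value $F(x)$. Give an existential node the maximum of its children's values and a randomized node their sum. If the root has value $\mathrm{val}(F)$, the optimal probability of satisfaction is $2^{-n}\mathrm{val}(F)$. We want to decide whether $\mathrm{val}(F)\ge\theta$, for an integer $1\le\theta\le2^n$.

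### 2.2 Matrix-Preserving Encodings

A *matrix-preserving encoding* for $(n,\theta)$ consists of a prefix $Q$ of existential and universal quantifiers, over Boolean variables $z$ that include $x$, and a Boolean function $G(z)$. For every $F:\{0,1\}^{2n}\to\{0,1\}$ it must satisfy

$$\mathrm{val}(F)\ge\theta\iff Qz\,\big(G(z)\wedge F(x)\big).\tag{2}$$

Its *length* is the number of variables in $z$.

### 2.3 Monotone Formulas and Protocols

Regard the $N=4^n$ entries of the truth table of $F$ as inputs. Expanding the quantifiers in Eq. 2 gives a monotone formula, with binary AND and OR gates, whose depth is the length of the encoding.

We use the observation of Karchmer and Wigderson [5]. Suppose Alice holds an input accepted by a monotone formula of depth $D$, and Bob holds a rejected input. Exchanging at most $D$ bits, they can find an entry that is true for Alice and false for Bob: she names a true child at each OR, and he names a false child at each AND. The input pairs producing a given transcript form a product set.

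## 3 RELATED WORK

Ajtai, Komlós and Szemerédi [1] and Valiant [11] proved that unweighted thresholds of $N$ bits have monotone depth $O(\log N)$. Applying this to each quantifier block, with values in unary, gives length $O(qn)$ for $q$ blocks. For Eq. 1 this is still quadratic. We know of no earlier near-linear upper bound or superlinear lower bound for this problem.

Superlogarithmic monotone depth is known for connectivity [5] and for functions obtained by lifting [9]. The closest separation is that of de Rezende et al. [2], who give functions with nearly linear monotone *real* formulas and only exponential monotone Boolean formulas. Their real formulas may use arbitrary nondecreasing gates. Ours is read-once, balanced, and uses only maximum and addition. Our upper bound shows that their separation cannot hold for the formula of Eq. 1.

The pruning and projection steps in our lower bound follow Raz and McKenzie [9] and Göös, Pitassi and Watson [4]. The new ingredient is an adversary that can retract its progress, at many scales, by changing digits that the protocol has not checked.

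Bounds of a similar shape occur for restricted sorting networks. Plaxton [7] constructs hypercubic networks of nearly logarithmic depth, and Plaxton and Suel [8] prove a superlogarithmic lower bound for shuffle-unshuffle networks. Our lower bound places no restriction on the wiring.

## 4 ENCODING SSAT INTO QBF

### 4.1 The Game

We describe a game in which Alice claims $\mathrm{val}(F)\ge\theta$ and Bob denies it. Alice says how many successes her policy has in various sets of coin outcomes. Bob gives upper bounds on these numbers. The referee looks for a single outcome on which Alice's number exceeds Bob's, while asking for few digits.

- **Regions.** A *scenario* assigns the $n$ coins. A *cylinder* is the set of scenarios with a given prefix. The referee maintains a partition into cylinders, initially the trivial one. To halve a cylinder with a prefix of length $i$, it asks Alice for her choice of $x_{2i+1}$ after that prefix. Each cylinder in the partition thus identifies a node of the assignment tree. A *region* is a union of these cylinders.
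- **Splitting.** To split a region $S$ with $|S|\ge2$, first halve its cylinder of size greater than $|S|/2$, if there is one. Then collect cylinders until they hold at least $|S|/4$ scenarios. This part and its complement in $S$ each have size at most $3|S|/4$.
- **Claims.** For regions $U$, Alice announces binary digits of an integer $p(U)$, and Bob of an integer $q(U)$. Digits outside positions $0,\dots,n$ are zero by convention. For the set of all scenarios, $p=\theta$ and $q=\theta-1$ count as fully announced.
- **Fouls.** Contradicting an earlier digit or failing a check is a foul. The first player to foul loses immediately.

### 4.2 The Referee

Let $\langle u\rangle_b$ be the residue of a real number $u$ modulo $2^b$ in $(-2^{b-1},2^{b-1}]$. Algorithm 1 takes a region $S$, an integer $c$ and a power of two $w$. It sets $b=c+10w$ and uses three operations.

- **Read $U$.** Both players announce their digits for $U$ in positions $c-3,\dots,b-1$. View these windows as integers $P(U)$ and $P'(U)$, and set $e(U)=\langle2^{c-3}(P(U)-P'(U))\rangle_b$.
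- **Check $U$.** Require that $P(S)-P(U)-P(S\setminus U)$ is $0$ or $1$ modulo $2^{b-c+3}$, and likewise for $P'$.
- **Inspect $U$.** Read $U$, then take the first applicable case.
  1. If $|e(U)|\le2^{c+w+1}$, call $U$ *small* and continue.
  2. If $-2^{b-2}<e(U)<0$, read $S\setminus U$, check $U$, and make the current call return $(S\setminus U,0)$.
  3. Otherwise make the current call return $(U,0)$.

**Algorithm 1** Shrink the region or enlarge the disagreement.

```
1: procedure PUSH(S, c, w)
2:     inspect S
3:     if w = 1 then
4:         if |S| ≤ 1 then return (S, 1)
5:         split S into S0, S1; inspect S0; inspect S1; check S0
6:         return (Si, 1), where i maximizes e(Si)
7:     (S1, t1) ← PUSH(S, c, w/2); inspect S1
8:     (S2, t2) ← PUSH(S1, c + w/2 − 3·t1, w/2); inspect S2
9:     return (S2, t1 + t2)
```

A short window can mislead the referee about which number is larger. When a longer window exposes a large deficit in $U$, however, it also exposes a large surplus in $S\setminus U$. That gain compensates for the lost progress.

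The referee calls PUSH on the set of all scenarios, with $c=0$ and $10n\le w<20n$. For the returned region $U$, both players announce all their digits, and the referee checks $p(U)\le|U|$. We will show that, without a foul, $U$ is a single scenario and so identifies a leaf. Alice wins if $F$ is true at that leaf.

**Theorem 1.** *For every $n\ge2$ and $1\le\theta\le2^n$ there is a matrix-preserving encoding of length $O(n\log n)$. Its prefix and a circuit for $G$ can be computed in time polynomial in $n$.*

The proof is in Appendix A.

## 5 LOWER BOUND

Fix a sufficiently large integer $J$ and put

$$m=2^J,\quad k=m^3,\quad K=m^{19},\quad M=2^{2mJ},\quad \varphi=m^{-6},\quad \tau=m^{-13}.$$

We write $\mu$ for uniform density in the relevant finite set.

### 5.1 Hard Instances

Let $U_h=M(2k)^h$. A *block* of height $0$ is a sum of $2U_m$ leaves. A block of height $h\ge1$ is a maximum of $K$ *copies*, each a sum of $k$ blocks of height $h-1$. All leaves are distinct inputs. Our tree is a block of height $m$, with threshold $\theta=U_m+1$.

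A *label* is a vector $s\in\Lambda=\{0,\dots,M-1\}^{k-1}$. It divides an integer *amount* in $[U_h,2U_m]$ among the $k$ blocks of a copy. Block $i<k$ gets $U_{h-1}+s_i$, and block $k$ gets the remainder, which is at least $U_{h-1}$. At height $0$, amount $u$ makes exactly the first $u$ leaves true.

The players' inputs are described as follows, with $X_0$ and $Y_0$ singletons.

- **Alice** has $X_h=[K]\times\Lambda\times X_{h-1}^k$. Her *pointer* selects one copy, which receives her amount. All leaves in other copies are false. Her root amount is $\theta$.
- **Bob** has $Y_h=(\Lambda\times Y_{h-1}^k)^K$. Every copy receives his full amount and has its own label. His root amount is $\theta-1$.

In both cases the value of a block equals its amount. For a block $\gamma$ of height $h$, write $X_\gamma=X_h$ and $Y_\gamma=Y_h$.

Say that $\xi\in X_h$ *matches* $\eta\in Y_h$ if their labels agree in the copy selected by $\xi$ and their descriptions match recursively in its $k$ blocks. At height $0$ they always match. Induction gives:

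$(*)$ If the descriptions of a block match and Alice's amount is at most Bob's, then every leaf of the block that is true for Alice is true for Bob.

### 5.2 The Adversary

Fix a protocol that finds a leaf true for Alice and false for Bob. Let it send dummy bits after finishing. A *state* of the adversary has the following parts.

- **Transcript.** A sequence $\sigma$ of protocol bits.
- **Opened blocks.** A set $O$, each member of which has a fixed pointer. Its *children* are the $k$ blocks in the selected copy. Each member is the root or a child of another member.
- **Frontier.** The unopened children, or just the root if $O$ is empty. Each has positive height and is either *live* or *dead*. A dead block $\gamma$ has a fixed $\eta_\gamma\in Y_\gamma$. One live block is *active*.
- **Grid.** Each $v\in O$ has a side $\rho_v\le M$, a power of two, that partitions $\Lambda$ into aligned cubes. Products of these cubes are the *cells* of $\Lambda^O$.
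- **Worlds.** A nonempty set $W$ of tuples $(a,b,A,B)$. Here $a,b\in\Lambda^O$ are Alice's and Bob's labels in the selected copies, $A\subseteq\prod_{\gamma\text{ live}}X_\gamma$, and $B\subseteq\prod_{\gamma\text{ live}}Y_\gamma$.
- **Bounds.** An integer $c\ge0$ and numbers $\alpha,\beta>0$.

Let $A_{-\gamma}$ be the projection of $A$ that omits coordinate $\gamma$. The worlds must satisfy four conditions.

**(C1)** Each point of $A$ extends to an input of Alice consistent with $\sigma$, using the fixed pointers, the labels $a$, and a description matching $\eta_\gamma$ in each dead block $\gamma$. Each point of $B$ extends to an input of Bob consistent with $\sigma$, using the labels $b$ and the descriptions $\eta_\gamma$.

**(C2)** $\mu(A)\ge\alpha$, $\mu(B)\ge\beta$, and $\mu(A)\ge(\varphi/2)\mu(A_{-\gamma})$ for each live $\gamma$.

**(C3)** On each inactive frontier block, Alice's amount is at most Bob's. On the active block, her surplus $g$ is at most $2^c$. The frontier amounts sum to $\theta$ and $\theta-1$, so $g\ge1$.

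**(C4)** Different worlds have their vectors $b$ in different cells.

Let $\delta$ be the fraction of cells occupied by worlds. The *potential* is $\Psi=\delta\alpha\beta\le1$. Initially $O$ and $\sigma$ are empty, there is one world with $A=X_m$ and $B=Y_m$, and $c=0$, $\Psi=1$.

The adversary has two moves. The first descends one level.

**Lemma 1 (round).** *Suppose $|O|<m^2$, $\Psi\ge2^{-m^2}$, $c\le mJ$, and the active block $v$ has height at least $2$. Then there is a state in which $\sigma$ has $J$ more bits, $v$ is opened with $\rho_v=1$, a child of $v$ is active, and some number $\kappa\ge0$ of further blocks are dead. It has*

$$\Psi'\ge2^\kappa m^{-41}\Psi.$$

*The integer $c$ and the old grid sides are unchanged. Each new world agrees with some old world on both players' old labels.*

The second move either recovers potential or returns to a higher block. For $P\subseteq O$, call a state *$P$-rigid* if any two worlds whose cells agree on $P$ also agree on both $a|_P$ and $b|_P$.

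**Lemma 2 (test).** *Suppose $|O|\le m^2$. Let $S$ consist of an opened block $v$ and its opened descendants, and let $P=O\setminus S$. Assume that the state is $P$-rigid, the active block lies below $v$, and one of the first $k-1$ children of $v$, say $\gamma^*$, is live and inactive.*

*Let $\rho,L$ be powers of two with $\rho\ge2^c$, $\rho\ge\rho_u$ for all $u\in S$, and $\rho L\le M$. Then there is a state with side $\rho L$ throughout $S$ for which one of the following holds:*

1. *(gain) $\Psi'\ge Lm^{-16}\Psi$, with the same $c$ and the same active block;*
2. *(backtrack) $\Psi'\ge\Psi/2$, the active block is $\gamma^*$, and $2^{c'}=\rho L$.*

*The transcript, the opened, live and dead blocks, and the grid on $P$ are unchanged. Each new world agrees on $a|_P$ and $b|_P$ with some old world.*

Informally, a protocol can prevent a backtrack only by communicating information about the labels. The adversary demands this at about $J$ different scales. Put

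$$R=\lfloor J/(8\ln J)\rfloor,\qquad r_0=32J,\qquad r_j=\lceil(2+1/R)\,r_{j-1}\rceil.$$

**Algorithm 2** Schedule of the adversary.

```
1: procedure RUN(j)
2:     if j = 0 then perform 32R rounds and return
3:     perform one round; let v be the block it opens
4:     repeat
5:         RUN(j − 1); RUN(j − 1)
6:         test v with ρ = 2^(c + r_{j−1}) and ρL = 2^(c + r_j)
7:     until the test yields a gain
```

Line 6 uses the current value of $c$.

**Theorem 2.** *Every monotone formula in the truth-table entries of $F$ that decides $\mathrm{val}(F)\ge2^{n-1}$ for Eq. 1 has depth $\Omega(n\log n/\log\log n)$. In particular, every matrix-preserving encoding for $(n,2^{n-1})$ has length $\Omega(n\log n/\log\log n)$.*

Appendix B proves the two lemmas and the theorem.

### 5.3 Discussion

A monotone formula of size $s$ has an equivalent monotone formula of depth $O(\log s)$ [12]. Thus the function in Theorem 2, on $N=4^n$ inputs, has monotone formula size between

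$$N^{\Omega(\log\log N/\log\log\log N)}\quad\text{and}\quad N^{O(\log\log N)}.$$

Taking $F$ independent of the decisions in Theorem 1 also gives explicit monotone formulas for majority of depth $O(\log N\log\log N)$. These are deeper than those of [1, 11], but use neither expanders nor randomness. For comparison, the simple explicit construction of [3] has depth $O(\log^{5/3}N)$.

Theorem 1 treats $G$ as a circuit. Converting it to clauses by the usual method adds polynomially many defined variables. Theorem 2 allows an arbitrarily complex $G$, but requires correctness for all matrices, including exponentially long ones. It does not cover reductions that negate $F$ or exploit its clauses, and it gives no lower bound for POMDPs with few states.

## 6 CONCLUSION

For fair coins and matrix-preserving encodings, eliminating randomized quantifiers costs a constant factor when they form one block, and a factor $(\log n)^{1+o(1)}$ when they alternate with decisions. A gap of $O(\log\log n)$ remains between our bounds. We also leave open whether the lower bound holds for a fixed encoding that need only be correct on matrices of polynomial size.

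## A PROOF OF THEOREM 1

Fix a complete play without fouls. Fill all unannounced digits with zeros and put $\Delta(U)=p(U)-q(U)$. We do not assume that $p$ or $q$ is additive.

**Lemma 3.** *If $\langle\Delta(S)\rangle_b\ge2^c$, where $b=c+10w$, then PUSH$(S,c,w)$ returns $(U,t)$ with $U\subseteq S$, $0\le t\le w$ and $|U|\le\max\{1,(3/4)^t|S|\}$. Moreover,*

$$\text{(i)}\ \ \langle\Delta(U)\rangle_b\ge2^{c+w-3t}\qquad\text{or}\qquad\text{(ii)}\ \ |\langle\Delta(U)\rangle_b|\ge2^{b-3}.$$

*Proof.* The claims about containment, $t$ and size follow directly from the recursion. For the last claim, put $\varepsilon=2^{c-3}$. For each region read, $\Delta(U)$ is at distance less than $\varepsilon$ from $e(U)$ modulo $2^b$. A successful check gives

$$e(S)-e(U)-e(S\setminus U)\in\{0,\pm\varepsilon\}\pmod{2^b}.\tag{3}$$

Suppose first that inspecting a region $U$ ends the call. In case 3, either $|e(U)|\ge2^{b-2}$, which gives (ii), or $2^{c+w+1}<e(U)<2^{b-2}$, which gives (i).

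Case 2 cannot occur in line 2, by the hypothesis on $S$. If it occurs later, $S$ is small and $e(S)>0$. By Eq. 3, $\Delta(S\setminus U)$ is within $2\varepsilon$, modulo $2^b$, of

$$e(S)-e(U)\in\big(2^{c+w+1},\ 2^{b-2}+2^{c+w+1}\big).$$

So the returned region satisfies (i).

Now suppose that every inspected region is small, and use induction on $w$. For $w=1$, the return in line 4 satisfies (i). In line 6, smallness makes Eq. 3 hold without the modulus. Hence $e(S_i)\ge(2^c-2\varepsilon)/2$, and

$$\langle\Delta(S_i)\rangle_b\ge2^{c-1}-2\varepsilon=2^{c-2}.$$

For $w\ge2$, the two recursive calls use exponents $b_1=c+5w$ and $b_2=c+w/2-3t_1+5w$, both in $[c+4w,b]$. A small region $U$ has

$$|\langle\Delta(U)\rangle_b|<2^{c+w+2}\le2^{b_i-3}\qquad(i=1,2).$$

Its residues at $b$, $b_1$ and $b_2$ therefore coincide, and it cannot satisfy (ii) for either recursive call. Thus the first call meets the hypothesis and yields (i). This supplies the hypothesis of the second call, which also yields (i). We obtain $\langle\Delta(S_2)\rangle_b\ge2^{c+w-3(t_1+t_2)}$. ∎

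**The end of a play.** In the top call, $\Delta(S)=1$. All regions have $|\Delta|<2^{n+1}$, so residues equal actual values and (ii) is impossible. By (i), $\Delta(U)>0$ and $w-3t\le n$. Hence $t\ge3n$, and $|U|\le1$ because $(3/4)^{3n}2^n<1$. The final check gives $1\ge|U|\ge p(U)>q(U)\ge0$. So $U$ is a single scenario, for which Alice has announced $1$ and Bob has announced $0$.

**Alice's strategy.** If $\mathrm{val}(F)\ge\theta$, Alice follows an optimal policy and marks exactly $\theta$ of its successful scenarios. She lets $p(U)$ count the marked scenarios in $U$. This function is additive, and adding two integers carries at most $1$ into any position, so she never fouls. If Bob does not foul, the final scenario is marked and she wins.

**Bob's strategy.** If $\mathrm{val}(F)<\theta$, Bob labels the assignment tree from the top, starting with $\theta-1$. At an existential node he copies the label to both children. At a randomized node he divides it so that each child gets at least its value. Every label then bounds the value of its node from above.

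He lets $q(U)$ be the sum of the labels of the cylinders in $U$. This function is additive and does not change when a cylinder is halved, whatever Alice chooses. So he never fouls. If Alice does not foul, the final leaf has label $0$ and he wins.

**The encoding.** The number of announced bits satisfies $C(w)\le2C(w/2)+O(w)$, so a play has $O(n\log n)$ bits. Use alternating existential and universal variables for the moves. Ignore the variable of a player who is not due to speak, and all variables after the play ends. Quantify $x$ existentially at the end.

Let $G$ be false if Alice fouls first, true if Bob fouls first, and otherwise true exactly when $x$ is the final leaf. When $\mathrm{val}(F)\ge\theta\ge1$, the matrix is satisfiable, so a foul by Bob does let Alice satisfy $G\wedge F$. The two strategies prove Eq. 2. The referee handles $O(n)$ cylinders and runs in polynomial time, which gives the circuit for $G$. ∎

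## B PROOF OF THEOREM 2

### B.1 Two Preliminary Lemmas

**Lemma 4.** *If $h\ge1$ and $E\subseteq X_h$ has density at least $\tau$, then a uniform $\eta\in Y_h$ is matched by some element of $E$ with probability at least $1-e^{-\tau K}$.*

*Proof.* Let $\tau_\pi$ be the density of $E$ among descriptions with top pointer $\pi$. Choose the deeper pointers uniformly and read the labels from copy $\pi$ of $\eta$. The result matches $\eta$ and is uniform among descriptions with top pointer $\pi$. So this copy provides a match in $E$ with probability at least $\tau_\pi$. The copies are independent, and $\prod_\pi(1-\tau_\pi)\le e^{-\tau K}$. ∎

**Lemma 5.** *The protocol has not finished at the transcript of any state.*

*Proof.* Suppose it has named a leaf, and take any world. The leaf is true for Alice, so it lies in a frontier block $\gamma$.

If $\gamma$ is live, all points of $A$ have the same pointer in $\gamma$. Then $\mu(A)\le\mu(A_{-\gamma})/K$, contradicting (C2). If $\gamma$ is dead, then (C1), (C3) and $(*)$ make the leaf true for an input of Bob consistent with $\sigma$. This is also a contradiction. ∎

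### B.2 Proof of Lemma 1

There are at most $m^5$ frontier blocks before and after the round.

**Step 1: communicate.** For each point in each world's sets $A$ and $B$, fix an extension as in (C1). For the next protocol bit, each world chooses a value that retains at least half of the speaker's set. Use the more popular value, keep the worlds that chose it, and restrict their sets accordingly.

Repeat this $J$ times. Then $\delta$ falls by a factor at most $m$, and we replace $\alpha,\beta$ by $\alpha/m,\beta/m$. Now $\alpha,\beta\ge2^{-m^2}/m$, and in every world

$$\mu(A_{-\gamma})\le2m^7\mu(A)\quad\text{for each live }\gamma.\tag{4}$$

**Step 2: prune Alice's set.** Fix a world. Write the coordinate of $v$ as a pointer $\pi$, a label $s$, and $k$ child coordinates. The *new live blocks* are these children and the old live blocks other than $v$.

A *slice* fixes $(\pi,s)$. A *line in direction $\gamma$* fixes everything except the description of $\gamma$, where $\gamma$ is a new live block or $v$ itself. By Eq. 4, the lines in one direction that meet $A$ have total measure at most $2m^7\mu(A)$. For a child of $v$, this holds because its lines lie inside lines in direction $v$.

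Repeatedly empty any line in which the remaining set has relative density below $\tau$, and any slice in which it has relative density below $\alpha/4$. The measure removed is at most

$$2m^5\cdot\tau\cdot2m^7\mu(A)+\alpha/4<\mu(A).$$

So some point survives. Its line in direction $v$ shows that at least a fraction $\tau$ of the slices are nonempty.

View each nonempty slice $A^{\pi,s}$ as a set over the new live blocks. It has density at least $\alpha/4$. It is also *thick*: it has relative density at least $\tau$ in every line that it meets. Projections of thick sets are thick.

**Step 3: find labels available to Bob.** Take the points of $B$ with label $s$ in copy $\pi$ of $v$. Project them to the other old live blocks and the $k$ blocks of that copy, and call the result $B^{\pi,s}$. Call $(\pi,s)$ *bad* if $\mu(B^{\pi,s})<\beta/(2K)$. Let $\epsilon_\pi$ be the fraction of labels that are bad for $\pi$.

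The points of $B$ having a bad label in some copy have measure at most $\beta/2$. Therefore $\prod_\pi(1-\epsilon_\pi)\ge\beta/2$, and the fraction of bad pairs is at most $\ln(2/\beta)/K\le2m^2/K$.

Let $g$ be the surplus in this world and $\mathbf e_i$ the $i$th unit vector. Call $(\pi,s)$ *usable* if $A^{\pi,s}$ is nonempty and, for every $i<k$, the vector $s-g\mathbf e_i$ is a label that is not bad for $\pi$. The usable fraction is at least

$$\tau-k\,(2m^2/K+g/M)\ge\tau/2.$$

A *candidate* is a world together with a usable pair.

**Step 4: select the dead blocks.** For each candidate, start with $A'=A^{\pi,s}$. While some coordinate $\gamma$ has $\mu(A')<\varphi\mu(A'_{-\gamma})$, replace $A'$ by $A'_{-\gamma}$ and append $\gamma$ to a list. If the final list has length $\kappa$, then $\mu(A')\ge m^{6\kappa}\alpha/4$, so $\kappa\le m^2$. Choose a child $i<k$ of $v$ that is not listed.

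The *type* of the candidate consists of $\pi$, $i$ and the list. At most $Kk\,m^{5\kappa}$ types have a list of length $\kappa$. Since $\sum_{\kappa\ge0}2^{-\kappa-1}=1$, some type, of some length $\kappa$, contains at least a fraction $2^{-\kappa-1}m^{-5\kappa}/(Kk)$ of the candidates. Keep that type.

Fix the pointer $\pi$, make child $i$ active, and declare the listed blocks dead. Each candidate gets labels $a_v=s$ and $b_v=s-g\mathbf e_i$. Child $i$ then has surplus $g$ and the other children have surplus $0$, which gives (C3). With $\rho_v=1$, the candidates occupy distinct cells, which gives (C4). They occupy at least a fraction

$$\delta\,\tau\,2^{-\kappa-2}m^{-5\kappa}/k$$

of the new cells.

**Step 5: fix Bob's dead blocks.** For the listed blocks, choose the $\eta_\gamma$ independently and uniformly, using the same choice for all candidates.

Fix a candidate and a point of its set $A'$, and undo the projections in reverse order. When restoring $\gamma$, thickness provides a set of possible descriptions of density at least $\tau$. This set does not depend on $\eta_\gamma$. Select one that matches $\eta_\gamma$, if possible. By Lemma 4, the process fails with probability at most $\kappa e^{-m^6}$.

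Let $A''\subseteq A'$ contain the points for which it succeeds. Markov's inequality gives $\mu(A'')\ge\mu(A')/2$, except with probability at most $2\kappa e^{-m^6}$.

Let $B''$ be the section of $B^{\pi,s-g\mathbf e_i}$ at the chosen $\eta_\gamma$. Put $Z=\mu(B'')$ if $\mu(A'')\ge\mu(A')/2$, and $Z=0$ otherwise. Then

$$\mathbb E Z\ge\beta/(2K)-2\kappa e^{-m^6}\ge\beta/(4K).$$

Fix the $\eta_\gamma$ so that the average of $Z$ over the candidates is at least $\beta/(4K)$. Values of at least $\beta/(8K)$ contribute at least $\beta/(8K)$ to this average, and they lie in at most $2m^2$ intervals of the form $[\beta',2\beta')$. Hence one such interval contains a fraction $f$ of the candidates with

$$f\beta'\ge\beta/(32Km^2).$$

These candidates, with the sets $A''$ and $B''$, are the new worlds. Condition (C1) holds by construction. The stopping rule in Step 4 and $\mu(A'')\ge\mu(A')/2$ give (C2), with $\beta'$ and $\alpha'=m^{6\kappa}\alpha/8$. Including the factor $m^{-3}$ from Step 1,

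$$\frac{\Psi'}{\Psi}\ge m^{-3}\cdot\frac{\tau2^{-\kappa-2}m^{-5\kappa}}{k}\cdot\frac{m^{6\kappa}}8\cdot\frac1{32Km^2}=\frac{(m/2)^\kappa}{1024\,m^{40}}\ge2^\kappa m^{-41}.\qquad∎$$

### B.3 Proof of Lemma 2

First enlarge the sides on $S$ to $\rho$, keeping one world in each occupied cell. This does not decrease $\delta$. Call these cells *fine*, and call the cells with side $\rho L$ on $S$ *coarse*. The fine cells inside a coarse cell are indexed by $\{0,\dots,L-1\}^d$, where $d=(k-1)|S|\le m^5$.

Assign the number $1$ to every frontier block below $v$ except $\gamma^*$. Assign to $\gamma^*$ the number that makes the total zero. For $u\in S$ and $i<k$, let $D_{u,i}$ be the sum of the numbers assigned within child $i$ of $u$. Then $\|D\|_\infty\le m^5$. Adding $D$ to the labels changes each frontier amount below $v$ by its assigned number, as follows by induction downward from $v$.

Partition the index cube of each coarse cell into maximal arithmetic progressions with difference $2m^5D$. Subtracting this difference from the first point of a progression leaves the cube in some coordinate. The number of progressions is therefore at most a fraction $d\cdot2m^{10}/L\le2m^{15}/L$ of the number of fine cells. Call a coarse cell *rich* if one of its progressions contains two worlds.

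**Gain.** Suppose at least half of the worlds lie in coarse cells that are not rich. Keep one world in each such occupied cell. The occupied fraction becomes at least $\delta L/(4m^{15})\ge\delta Lm^{-16}$, and all four conditions persist.

**Backtrack.** Otherwise the rich cells make up at least a fraction $\delta/2$ of all coarse cells. In each, choose worlds $(a,b,A,B)$ and $(a',b',A',B')$ such that, on $S$,

$$b'-b=2\lambda m^5\rho D+\zeta,\qquad\lambda\ge1,\quad\|\zeta\|_\infty<\rho.$$

By rigidity the two worlds agree on $P$. Replace the worlds of the cell by $(a,b',A,B')$, and discard those in all other cells. Conditions (C1) and (C2) concern each player separately, so they persist. Condition (C4) is immediate.

It remains to check (C3). Outside $v$, no amount has changed. Below $v$, each frontier amount is an affine function of the labels on $S$ with coefficients in $\{0,\pm1\}$. So passing from $b$ to $b'$ raises every such amount, other than that of $\gamma^*$, by at least $2m^5\rho-m^5\rho\ge2^c$. None of these blocks now has a surplus.

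Finally, $\gamma^*$ had no surplus under $(a,b)$. Its amount is a constant plus one label coordinate, and $b,b'$ share a coarse cell. Its new surplus is therefore less than $\rho L$. ∎

### B.4 Completing the Proof

Let $j^*$ be the largest integer with $2^{j^*}(32R+1)\le m$. Then $2^{j^*}\ge m/(66R)$ and $j^*\ge J/2$. Execute RUN$(j^*)$ from the initial state, stopping after $T=\lfloor mR/400\rfloor$ rounds. We show that every move is available and that the run does not finish earlier.

**Potential.** Consider any execution so far, with $t\le T$ rounds and $\kappa$ dead blocks. Let $\Gamma$ be the sum of $r_j$ over all tests that yielded gains, where $j$ is the level of the test.

For $j\ge1$ we have $r_j\ge2r_{j-1}$ and $r_j\ge64J$. So a gain raises $\log\Psi$ by at least $r_j-r_{j-1}-16J\ge r_j/4$. There are at most $t$ backtracks, since a round precedes the first and separates any two. Lemmas 1 and 2 give

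$$0\ge\log\Psi\ge-42Jt+\kappa+\Gamma/4.$$

Consequently

$$\Psi\ge2^{-m^2},\qquad\kappa\le m^2,\qquad Jt+\Gamma\le169JT.\tag{5}$$

**Score.** Define the *score* as $Jt+\Gamma-Rc/2$. We claim that during RUN$(j)$ it never falls below its starting value, and that a completed RUN$(j)$ raises it by at least $Rr_j$.

For $j=0$, the increase is $32RJ=Rr_0$. For $j\ge1$, the two recursive calls in an iteration raise it by at least $2Rr_{j-1}$. A backtrack then lowers it by $Rr_j/2\le2Rr_{j-1}$. A gain adds $r_j$, and

$$(R-1)r_j\le(2R-1)r_{j-1}+R\le2Rr_{j-1}.$$

Thus the last iteration adds at least $Rr_j$, and earlier iterations lose nothing. This proves the claim.

**The moves are available.** The score is always nonnegative, so Eq. 5 gives $c\le338JT/R\le mJ$. Just before a test at level $j$, the score is at least $2Rr_{j-1}\ge Rr_j/2$. The same calculation then gives $c+r_j\le mJ$, and hence $\rho L\le M$.

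We have $|O|=t<m^2$. By induction, RUN$(j)$ takes the active block at most $2^j(32R+1)-1$ levels below its starting point. So every block to be opened has height at least $2$, and Lemma 1 always applies.

At a test of $v$, the set $S$ consists of the blocks opened since the current call began. At that time, (C4) made the state $P$-rigid. Later moves leave the grid on $P$ unchanged and inherit pairs $(a|_P,b|_P)$ from earlier worlds, so rigidity persists.

All sides on $S$ are at most $2^{c+r_{j-1}}$. Indeed, $c$ never decreases, inner tests have level below $j$, and an earlier backtrack of this call set the sides equal to the new $2^c$. The active block lies strictly below the children of $v$. At most $\kappa+t<k-1$ children are dead or opened, so a suitable $\gamma^*$ exists. Thus Lemma 2 always applies.

**The run does not finish.** A completed RUN$(j^*)$ would have score at least

$$Rr_{j^*}\ge32RJ\,2^{j^*}\Big(1+\frac1{2R}\Big)^{j^*}\ge\frac{mJ}3\,e^{J/(8R)}\ge\frac{mJ^2}3.$$

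By Eq. 5, the score is at most $169JT\le mJR/2<mJ^2/3$. Hence the adversary performs $T$ rounds. By Lemma 5, the protocol is still unfinished after $JT$ bits. Every monotone formula for the threshold function of Section 5.1 therefore has depth greater than

$$JT=\Omega(mJ^2/\log J).$$

**Passing to Eq. 1.** The tree of Section 5.1 is the assignment tree of a prefix with $m\log(kK)+\log(2U_m)<30mJ$ variables. Let $\nu$ of them be randomized, and note that $\theta\le2^\nu$.

Add one coin in front. Under one outcome place the tree. Under the other place a fixed matrix that ignores decisions and succeeds in exactly $2^\nu-\theta$ scenarios. The optimal probability is now at least $1/2$ exactly when the original value is at least $\theta$.

Given $n$, choose the largest $J$ with $30J2^J\le n$ and insert unused variables to obtain Eq. 1. Identifying inputs and substituting constants turns any monotone formula for Eq. 1 at threshold $1/2$ into one for our tree, without increasing its depth. Since $mJ=\Theta(n)$ and $J=\Theta(\log n)$, that depth is $\Omega(n\log n/\log\log n)$. Section 2.3 transfers the bound to matrix-preserving encodings. ∎
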